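\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Br}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Attack Thresholds for Relative-Measurement Synchronization:\\ A Strict Bramble Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the standard linear consensus protocol, one compromised root node can drive a whole network to infinity. We ask how far a better protocol can raise this number. The agents are identical, linear, controllable and marginally stable, with all eigenvalues on the imaginary axis. A protocol may be nonlinear and dynamic and may exchange controller states. It must be time-invariant and locally Lipschitz, use only relative state measurements, and achieve locally stable synchronization with the controllers returning to rest. The attacker adds signals to the actuators of the compromised agents and, separately, to each of their links.

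When the links between root nodes are bidirectional, the answer is exactly the strict bramble number $b$ of the root subgraph, a parameter of the same order as its treewidth. Against every such protocol, at most $b$ root nodes can inject an arbitrarily small, vanishing, open-loop signal that sends all agents to infinity while their disagreement tends to zero. Conversely, an explicit protocol keeps all agents bounded under every bounded attack on fewer than $b$ agents. In particular, some networks of degree three withstand attacks on a constant fraction of their agents. For arbitrary rooted digraphs, we determine up to a logarithmic factor the threshold for a related recovery property of globally Lipschitz, globally convergent protocols.
\end{abstract}

\section{Introduction}

A leaderless multi-agent system (MAS) synchronizes by feeding back the differences between neighboring agents. Such feedback cannot see a motion that all agents perform together. Moghadam and Modares \cite{MM} showed how an attacker can use this. Under the standard linear protocol, a signal that contains a natural mode of the agents and enters at a single root node makes all states grow without bound. They named this the internal model principle for the attacker, and called for protocols that resist it. It is then natural to ask whether the vulnerability belongs to the linear protocol or to the network itself, and how much of it can be removed.

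Several lines of work address attacks on MASs. Detection and trust-based mitigation of internal-model attacks are developed in \cite{MMM}. Identification of misbehaving agents in linear consensus is governed by connectivity \cite{PBB,SH}, as is Byzantine agreement \cite{Dolev}. Protocols that discard extreme values are governed by graph robustness and related conditions \cite{LZKS,VTL}, and extend to marginally stable agents \cite{LK}. See \cite{PMS} for a survey and \cite{VT} for recent tight conditions with authentication. These connectivity and robustness conditions concern what \emph{all} intact agents can achieve \emph{during} an attack. On an undirected graph they force every degree to grow with the number of attackers. Almost-everywhere agreement \cite{DPPU,Upfal} gives up some agents and thereby handles certain sparse graphs, for one-shot digital algorithms. Stealthy destabilization of a single nonlinear loop is studied in \cite{KP}, and the fragility of the agreement trajectory of linear networks in \cite{BM}. To our knowledge, no earlier result says on which graphs a protocol can prevent small attacks from destabilizing the network.

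In this paper, we answer this question for networks whose root nodes are linked bidirectionally, within the class of protocols described in the abstract and defined in Section 2.2. The threshold is the \emph{strict bramble number} \cite{KOY,LPTZ} of the root subgraph. Theorem 1 is an internal model principle for the attacker that holds against every protocol in the class: that many root nodes always suffice. Theorem 2 gives a protocol for which fewer agents never suffice. This protocol needs no common clock. If it was synchronized before a temporary attack, it returns afterwards to exactly the same trajectory. Both theorems hold on every rooted digraph, and their bounds coincide in the bidirectional case. Theorem 3 treats attackers that must send the same data to all neighbors. For globally Lipschitz, globally convergent protocols, it locates the threshold for recovery within a logarithmic factor on every rooted digraph.

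Some of our tools have a history. Letting faulty nodes imitate a fictitious network goes back to Fischer, Lynch and Merritt \cite{FLM}. Yifrach and Mansour \cite{YM} proved an impossibility result for fair leader election on networks that can be simulated by a tree. Pairwise intersecting sets are the quorums of distributed computing \cite{GB,Maekawa}. The graph duality that we use is due to Lardas, Protopapas, Thilikos and Zoros \cite{LPTZ}, following Seymour and Thomas \cite{ST}.

The paper proceeds as follows. Section 2 collects the graph notions and defines the protocols. Section 3 models the attacks and proves the three theorems. Section 4 discusses their consequences. Section 5 gives an example, and Section 6 concludes.

\section{Preliminaries}

This section introduces the graph parameter and the class of protocols. Throughout, $|\cdot|$ denotes the Euclidean norm or the cardinality of a set, and $[a]_+=\max\{a,0\}$.

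\subsection{Graph Theory}

The agents are the nodes of a digraph on $\V=\{1,\dots,N\}$. An edge $(j,i)$ means that $i$ receives information from $j$, and $\Nb_i$ is the set of such $j$. A \emph{root node} is a node with a directed path to every other node.

\begin{assumption}
The set $\R$ of root nodes is nonempty. We label the nodes so that $1\in\R$.
\end{assumption}

The set $\R$ is strongly connected, and no edge enters it from $\V\setminus\R$.

A \emph{strict bramble} is a family of nonempty subsets of $\R$, each inducing a strongly connected subgraph, any two of which intersect. Its \emph{order} is the least size of a set that meets all its members. Let $b$ be the largest order of a strict bramble. Let $\bar b$ be the same quantity after all edges inside $\R$ have been made bidirectional. Then $1\le b\le\bar b$, and $b=\bar b$ if the links between root nodes are bidirectional.

A \emph{lenient tree decomposition} consists of a tree $\T$ and sets $X_\ell\subseteq\R$, $\ell\in\T$, such that
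\begin{enumerate}
\item[(T1)] for each $i\in\R$, the set $\T_i=\{\ell: i\in X_\ell\}$ is a nonempty subtree;
\item[(T2)] if an edge joins $i,j\in\R$, then $\T_i$ and $\T_j$ share a node or contain adjacent nodes.
\end{enumerate}
Its width is $\max_\ell|X_\ell|$.

\begin{lemma}[\cite{LPTZ}]\label{lem:dual}
The number $\bar b$ is the least width of a lenient tree decomposition. If $\mathrm{tw}$ is the treewidth of the undirected graph underlying $\R$, then $(\mathrm{tw}+1)/2\le\bar b\le \mathrm{tw}+1$.
\end{lemma}

\subsection{Distributed Synchronization Protocols}

The agents have the dynamics
\begin{equation}\label{eq:agent}
\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbb R^n .
\end{equation}
We keep the hypothesis of \cite{MM}.

\begin{assumption}
The pair $(A,B)$ is stabilizable, and $A$ is marginally stable with purely imaginary spectrum (zero is allowed).
\end{assumption}

It follows that $(A,B)$ is controllable. After a change of coordinates we may take $A^T=-A$, so that $e^{At}$ is orthogonal.

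A \emph{protocol} is a collection of controllers
\begin{equation}\label{eq:prot}
\dot z_i=\phi_i(z_i,y_i),\qquad u_i=\psi_i(z_i,y_i),\qquad y_i=(y_{ij})_{j\in\Nb_i},
\end{equation}
where, in the absence of attacks,
\begin{equation}\label{eq:meas}
y_{ij}=(x_j-x_i,\;z_j).
\end{equation}
The maps $\phi_i,\psi_i$ are locally Lipschitz and vanish at the origin. They may differ between agents and may depend on the whole graph. The finite dimension of $z_i$ is arbitrary. For $Q\subseteq\V$, define the disagreement
\[
d_Q=\max_{i,j\in Q}|x_i-x_j|+\max_{i\in Q}|z_i|,\qquad d=d_\V .
\]

\begin{definition}
A protocol is \emph{synchronizing} if the origin of \eqref{eq:agent}--\eqref{eq:meas} is Lyapunov stable and $d(t)\to0$ for all initial states near the origin.
\end{definition}

The linear protocol of \cite{MM} is an example with no controller state. We do not require differentiability, a convergence rate or global convergence.

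\section{Distributed Synchronization of MASs under Attack}

In this section we model the attacks, construct an attack against every protocol, and then construct a protocol that resists all smaller coalitions. Assumptions 1 and 2 are in force throughout.

\subsection{Attack Modeling}

An \emph{attack on} $S\subseteq\V$ is a measurable, locally bounded signal $\alpha=(f_i,a_{ij})$ that changes \eqref{eq:agent} and \eqref{eq:meas} into
\begin{equation}\label{eq:attack}
\dot x_i=Ax_i+B(u_i+f_i),\qquad y_{ij}=(x_j-x_i,\;z_j)+a_{ij}.
\end{equation}
Here $f_i=0$ for $i\notin S$, and $a_{ij}=0$ when neither $i$ nor $j$ is in $S$. We write $|\alpha(t)|$ for the largest of the numbers $|f_i(t)|$ and $|a_{ij}(t)|$.

\begin{remark}
The model contains the actuator, sensor and link attacks of \cite{MM}. Sensor offsets $x_j^a$, for instance, correspond to $a_{ij}=(x_j^a-x_i^a,0)$. Different links of a compromised agent may carry different signals. Section 3.4 considers attackers without this freedom.
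\end{remark}

Adding the same $e^{At}c$ to every $x_i$ maps solutions to solutions, under any fixed attack. We call this \emph{shift invariance}.

\begin{lemma}\label{lem:total}
Every synchronizing protocol has the following properties.
\begin{enumerate}
\item[(a)] For each $\delta>0$ there is $\varepsilon>0$ such that, if $d(0)\le\varepsilon$ and $\sup|\alpha|\le\varepsilon$, the solution exists and has $d(t)\le\delta$ for all $t\ge0$.
\item[(b)] There is $d_0>0$ such that, without attack, $d(t)\to0$ uniformly over $d(0)\le d_0$.
\item[(c)] For each $\delta>0$ there is $\varepsilon>0$ such that, without attack, $d(0)\le\varepsilon$ implies $|x_1(t)-e^{At}x_1(0)|\le\delta$ for all $t\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The reduced state $(x_i-x_1,z_i)_{i\in\V}$ obeys a locally Lipschitz equation with input $\alpha$, and $d$ is a norm on it. For $\alpha=0$ its origin is asymptotically stable, so it has a smooth strict Lyapunov function \cite[Theorem 4.17]{Khalil}. This gives (b). Each small sublevel set of that function stays invariant under sufficiently small inputs, which gives (a). Part (c) is Lyapunov stability combined with shift invariance.
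\end{proof}

\subsection{An Internal Model Principle against Every Protocol}

\begin{theorem}\label{thm:attack}
For every synchronizing protocol there are $d_0>0$ and a set $S\subseteq\R$ with $|S|\le\bar b$ that have the following property. For every $\varepsilon>0$ there is an attack $\alpha$ on $S$, depending on time only, with $\sup|\alpha|\le\varepsilon$ and $\alpha(t)\to0$, under which every solution with $d(0)\le d_0$ satisfies
\[
|x_i(t)|\to\infty\quad\text{for all }i\in\V,\qquad\text{and}\qquad d(t)\to0 .
\]
\end{theorem}

Thus every control input and every signal that an agent receives tends to zero while the network diverges. The attacker's internal model is a copy of the agent,
\begin{equation}\label{eq:model}
\dot\xi=A\xi+Bw,\qquad \xi(0)=0 .
\end{equation}
The proof asks which groups of agents can be made to follow this copy.

\begin{definition}
Let $U\subseteq\R$, possibly empty. An \emph{$\varepsilon$-motion} of $U$ on an interval $[0,T]$ consists of a solution of \eqref{eq:model} and a solution of \eqref{eq:agent}--\eqref{eq:prot} for the agents $i\in U$, starting from $x_i=0$, $z_i=0$, such that
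\begin{itemize}
\item $y_{ij}$ is given by \eqref{eq:meas} for $j\in U$, and is an arbitrary measurable signal for $j\notin U$;
\item $|w|$, $|x_i-\xi|$, $|z_i|$ and $|y_{ij}|$ never exceed $\varepsilon$, for $i\in U$ and $j\in\Nb_i$.
\end{itemize}
The set $U$ is an \emph{anchor} if for each $\delta>0$ there is $\varepsilon>0$ such that every $\varepsilon$-motion of $U$, of any duration, has $\sup|\xi|\le\delta$.
\end{definition}

The empty set is not an anchor. Indeed, for any $c\ne0$, however small, the resonant input $w=B^Te^{At}c$ gives
\begin{equation}\label{eq:res}
\ip{e^{At}c}{\xi(t)}=\int_0^t|B^Te^{A\tau}c|^2\,d\tau .
\end{equation}
By controllability and orthogonality of $e^{At}$, each unit time interval contributes at least a fixed positive amount, so $\xi$ is unbounded.

\begin{lemma}\label{lem:drag}
Let $Z\subseteq\R$ be disjoint from some anchor. For each $\varepsilon>0$ there is $\eta>0$ such that every measurable $w$ with $\sup|w|\le\eta$, on any interval $[0,T]$, is the input of an $\varepsilon$-motion of $Z$.
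\end{lemma}

\begin{proof}
Let $U$ be an anchor disjoint from $Z$, and fix $k\in U$. Start the whole network at the origin and apply $f_i=-w$ for $i\in Z$, with no other attack. In this proof, ``small'' means tending to zero with $\eta$, uniformly in $w$, $T$ and time.

By Lemma \ref{lem:total}(a), $d$ is small, and hence so are all $y_{ij}$ and $u_i$. The agents in $U$ are not attacked. Together with the solution $x_k$ of \eqref{eq:model} for the input $u_k$, they form an $\varepsilon'$-motion of $U$ with $\varepsilon'$ small. Since $U$ is an anchor, $x_k$ is small. Therefore every $x_i$ is small.

Let $\xi$ solve \eqref{eq:model} for the input $w$, and put $\tilde x_i=x_i+\xi$ for $i\in Z$. Then
\[
\dot{\tilde x}_i=A\tilde x_i+B(u_i-w)+Bw=A\tilde x_i+Bu_i .
\]
Differences inside $Z$ are unchanged, and $\tilde x_i-\xi=x_i$ is small. So $(\tilde x_i,z_i,y_i)_{i\in Z}$ is an $\varepsilon$-motion of $Z$ once $\eta$ is small enough.
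\end{proof}

\begin{lemma}\label{lem:cancel}
Let $Y,Z\subseteq\R$ be disjoint, with no edge between them. If $Y\cup Z$ is an anchor and $Z$ is disjoint from some anchor, then $Y$ is an anchor.
\end{lemma}

\begin{proof}
Given $\delta$, take $\varepsilon$ from the anchor property of $Y\cup Z$, and take $\eta\le\varepsilon$ from Lemma \ref{lem:drag}. For any $\eta$-motion of $Y$, there is an $\varepsilon$-motion of $Z$ with the same $w$, and hence the same $\xi$. No edge joins the two sets, so together they form an $\varepsilon$-motion of $Y\cup Z$. Thus $\sup|\xi|\le\delta$.
\end{proof}

The next lemma is purely combinatorial and will be used twice.

\begin{lemma}\label{lem:tree}
Let $\mathcal A$ be a family of subsets of $\R$ with $\emptyset\notin\mathcal A$. Suppose that Lemma \ref{lem:cancel} holds with ``member of $\mathcal A$'' in place of ``anchor''. Then every lenient tree decomposition has a node $\ell$ with $\R\setminus X_\ell\notin\mathcal A$.
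\end{lemma}

\begin{proof}
Suppose that all sets $\R\setminus X_\ell$ belong to $\mathcal A$. Choose a top node of $\T$, and let $\T(\ell)$ consist of $\ell$ and its descendants. Put
\[
I_\ell=\{i\in\R:\T_i\subseteq\T(\ell)\},\qquad O_\ell=\{i\in\R:\T_i\cap\T(\ell)=\emptyset\}.
\]
We show by induction from the leaves that $O_\ell\in\mathcal A$.

By (T1), $\R\setminus X_\ell$ is the disjoint union of $O_\ell$ and the sets $I_{\ell'}$, where $\ell'$ runs over the children of $\ell$. By (T2), no edge joins two of these parts. Each $I_{\ell'}$ is disjoint from $O_{\ell'}$, which is in $\mathcal A$ by induction. We may therefore remove the sets $I_{\ell'}$ one at a time and stay in $\mathcal A$. This gives $O_\ell\in\mathcal A$.

At the top node $O_\ell$ is empty, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:attack}]
By Lemmas \ref{lem:dual}, \ref{lem:cancel} and \ref{lem:tree}, there is $S\subseteq\R$ with $|S|\le\bar b$ such that $U=\R\setminus S$ is not an anchor. Take $d_0$ from Lemma \ref{lem:total}(b). Below, $o(1)$ denotes a quantity that tends to zero as $k\to\infty$, uniformly in time and in the initial state.

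\emph{Step 1: weak pulses with a fixed displacement.} There is $\delta>0$ such that for every $k$ some $(1/k)$-motion of $U$ has $\sup|\xi|>\delta$. Stop it at the first time $T_k$ at which $|\xi|=\delta$. Using its signals, define an attack $\alpha^k$ on $S$ over $[0,T_k]$ by
\[
\begin{aligned}
f_i&=w &&(i\in S),\\
a_{ij}&=-(x_j-\xi,\;z_j) &&(i\in S,\ j\in\Nb_i\cap U),\\
a_{ij}&=y_{ij}-(\xi-x_i,\;0) &&(i\in U,\ j\in\Nb_i\cap S),
\end{aligned}
\]
with all other components zero. This is a function of time, and $|\alpha^k|\le2/k$.

Let the agents of $U$ follow the motion, and let $(x_i,z_i)=(\xi,0)$ for $i\in S$. Then the agents of $S$ receive $y_i=0$, so that $u_i=0$, and the agents of $U$ receive the signals of the motion. Hence this is the solution of the root equations under $\alpha^k$ from the origin.

By Lemma \ref{lem:total}(a), for large $k$ the solution $(x^k,z^k)$ of the whole network from the origin exists on $[0,T_k]$ and has $d=o(1)$. Also $|x_1^k-\xi|\le1/k$. After passing to a subsequence and relabeling,
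\begin{equation}\label{eq:pulse}
\sup_{[0,T_k]}|x_1^k|\le\delta+o(1),\qquad e^{-AT_k}x_1^k(T_k)\to c,\qquad |c|=\delta .
\end{equation}

\emph{Step 2: the pulses are launched in phase.} By continuous dependence there is $\rho_k>0$ such that every solution under $\alpha^k$ with $x_1(0)=0$ and $d(0)\le\rho_k$ stays within $1/k$ of $(x^k,z^k)$ on $[0,T_k]$. Discard finitely many pulses, so that $2/k\le\varepsilon$ and all these solutions end with $d\le d_0$.

We launch $\alpha^k$ at a time $\tau_k$ and apply no attack between pulses. Choose the times inductively, with $\tau_k>\tau_{k-1}+T_{k-1}+1$, so that
\[
\|e^{-A\tau_k}-I\|\le1/k,\qquad d(\tau_k)\le\rho_k\ \text{ for all solutions with }d(0)\le d_0 .
\]
The second condition holds for all large $\tau_k$, by Lemma \ref{lem:total}(b) and shift invariance. The first holds for arbitrarily large $\tau_k$, because the matrices $e^{At}$ lie in a compact group. The resulting attack is bounded by $\varepsilon$ and tends to zero.

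Put $p(t)=e^{-At}x_1(t)$. By shift invariance, during the $k$th pulse we have $d=o(1)$ and
\[
p(\tau_k+t)-p(\tau_k)=e^{-A\tau_k}e^{-At}x_1^k(t)+o(1),\qquad 0\le t\le T_k .
\]
During the following pause, Lemma \ref{lem:total}(a) and (c) show that $d=o(1)$ and that $p$ changes by $o(1)$. Hence $d(t)\to0$. By \eqref{eq:pulse},
\[
p(\tau_{k+1})-p(\tau_k)\to c\ne0,\qquad \sup_{[\tau_k,\tau_{k+1}]}|p-p(\tau_k)|\le\delta+o(1).
\]
Thus $|x_1(t)|=|p(t)|\to\infty$. Since $d\to0$, the same holds for every agent.
\end{proof}

\subsection{A Resilient Protocol: A Graph-Theoretic Approach}

Fix a strict bramble $\Br$ of order $b$. Adding $\R$ to it does not change its order, so we assume $\R\in\Br$. Every set of fewer than $b$ agents misses some member of $\Br$, although the agents do not know which one. The protocol therefore lets a root node move only in directions that shrink \emph{every} member containing it. An intact member then pays for each displacement with part of its initial disagreement. The intersection property ensures that these restrictions never block synchronization.

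\paragraph{Compensator.} Following Scardovi and Sepulchre \cite{SS}, let
\begin{equation}\label{eq:comp}
u_i=-B^T\zeta_i,\qquad \dot\zeta_i=(A-BB^T)\zeta_i-v_i,\qquad s_i=x_i-\zeta_i .
\end{equation}
The matrix $A-BB^T$ is Hurwitz, since $A$ is skew-symmetric and $(A,B)$ is controllable. When $f_i=0$, we have $\dot s_i=As_i+v_i$. From $y_{ij}$ and $\zeta_i$, agent $i$ computes $\sigma_{ij}=(x_j-x_i)-\zeta_j+\zeta_i$. This equals $s_j-s_i$ on an unattacked link.

\paragraph{Estimators.} For $Q\in\Br$ and distinct $i,k\in Q$, let $j$ be the predecessor of $i$ on a fixed shortest path from $k$ to $i$ inside $Q$. Agent $i$ estimates $s_k-s_i$ by
\begin{equation}\label{eq:est}
\dot r_{ik}^Q=(A-I)r_{ik}^Q+r_{jk}^Q+\sigma_{ij},
\end{equation}
where $r_{kk}^Q\equiv0$ and the other values $r_{jk}^Q$ are read from $y_{ij}$. Put
\[
\mu_i^Q=\frac1{|Q|}\sum_{k\in Q}r_{ik}^Q,\qquad \nu_i^Q=\Big(\frac1{|Q|}\sum_{k\in Q}|r_{ik}^Q|^2\Big)^{1/2}.
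\]

\paragraph{Coupling.} Let $\gamma=1/(20N)$ and $\kappa>0$. A root node uses
\begin{equation}\label{eq:gate}
v_i=\kappa\sum_{k\in\R}g_{ik}\,r_{ik}^{\R},\qquad
g_{ik}=\min_{Q\in\Br:\;i\in Q}\left[\frac{\ip{r_{ik}^{\R}}{\mu_i^Q}}{|r_{ik}^{\R}|^2+(\nu_i^Q)^2}-\gamma\right]_+ ,
\end{equation}
with $0/0=0$. Since $|\mu_i^Q|\le\nu_i^Q$, we have $0\le g_{ik}\le1/2$. A non-root node uses $v_i=\sigma_{ij}$, where $j$ is its predecessor on a fixed shortest path from $\R$. The controller state $z_i$ consists of $\zeta_i$ and the vectors $r_{ik}^Q$.

\begin{theorem}\label{thm:defence}
For sufficiently small $\kappa$, the protocol \eqref{eq:comp}--\eqref{eq:gate} is globally Lipschitz and synchronizing, and there are constants $C,\lambda>0$ with the following property. Let $|S|<b$, and let $Q$ be any member of $\Br$ disjoint from $S$. For every attack on $S$ and every initial state:
\begin{enumerate}
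\item Each $i\in Q$ satisfies $|x_i(t)-e^{At}x_i(0)|\le C\,d_Q(0)$ for all $t$, whatever the size of the attack.
\item The disagreement satisfies
\[
d(t)\le Ce^{-\lambda t}d(0)+C\int_0^te^{-\lambda(t-\tau)}|\alpha(\tau)|\,d\tau .
\]
Hence a bounded attack leaves all agents bounded.
\item If $\alpha(t)\to0$, there is $c$ with $x_j(t)-e^{At}c\to0$ for all $j\in\V$, and $|c-x_i(0)|\le C\,d_Q(0)$ for $i\in Q$.
\end{enumerate}
\end{theorem}

In the proofs, $C$ and $\lambda$ denote positive constants that depend only on the design and may change from line to line. For $Q\in\Br$, let $e^Q$ collect the errors $e_{ik}^Q=r_{ik}^Q-(s_k-s_i)$, with $e_{kk}^Q=0$. If no actuator of $Q$ and no link inside $Q$ is attacked, \eqref{eq:est} gives
\[
\dot e_{ik}^Q=(A-I)e_{ik}^Q+e_{jk}^Q+v_i-v_k .
\]
Write this as $\dot e^Q=M_Qe^Q+H_Qv^Q$, where $v^Q=(v_i)_{i\in Q}$. When the pairs are ordered by the distance from $k$ to $i$, the matrix $M_Q$ is block triangular with diagonal blocks $A-I$. So there is $P_Q>0$ with $M_Q^TP_Q+P_QM_Q=-2I$. With $\bar s_Q$ the mean of the $s_i$ over $Q$, define
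\[
V_Q=\sum_{i\in Q}|s_i-\bar s_Q|^2+(e^Q)^TP_Qe^Q,\qquad
G_Q=\sum_{i\in Q}\sum_{k\in\R}g_{ik}\big(|r_{ik}^{\R}|^2+(\nu_i^Q)^2\big).
\]

\begin{lemma}\label{lem:budget}
For sufficiently small $\kappa$, the following holds for each $Q\in\Br$. If no actuator of $Q$ and no link inside $Q$ is attacked, then, whatever locally bounded signals enter $Q$ from outside,
\begin{equation}\label{eq:diss}
\dot V_Q\le-\kappa\gamma G_Q-|e^Q|^2
\end{equation}
almost everywhere, and
\begin{equation}\label{eq:budget}
\int_0^\infty|v_i|\,dt\le C\sqrt{V_Q(0)}\qquad(i\in Q).
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $Q$, and write $G=\sum_{i\in Q}G_i$, where $G_i$ is the inner sum in the definition of $G_Q$. If $g_{ik}>0$, then $\ip{r_{ik}^{\R}}{\mu_i}\ge\gamma(|r_{ik}^{\R}|^2+\nu_i^2)$. This holds even if $r_{ik}^{\R}$ is corrupted. Together with the Cauchy--Schwarz inequality and $g_{ik}\le1/2$, it yields
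\begin{equation}\label{eq:three}
\ip{\mu_i}{v_i}\ge\kappa\gamma G_i,\qquad |v_i|^2\le\kappa^2NG_i,\qquad |v_i|\nu_i\le\kappa G_i .
\end{equation}

Since $A$ is skew-symmetric, the first term of $V$ has derivative $2\sum_i\ip{s_i-\bar s}{v_i}$. Also $s_i-\bar s=-\mu_i+|Q|^{-1}\sum_ke_{ik}$. Hence, for some $L>0$ independent of $\kappa$ and $Q$,
\[
\dot V\le-2\sum_{i\in Q}\ip{\mu_i}{v_i}-2|e|^2+2L|e||v|
\le-2\kappa\gamma G-|e|^2+L^2\kappa^2NG .
\]
Any $\kappa\le\gamma/(NL^2)$ gives \eqref{eq:diss}.

Fix $i\in Q$. For all $k\in Q$ we have $|s_k-s_i|\le\sqrt N\nu_i+|e|$, so $\sqrt V\le C(\nu_i+|e|)$. By \eqref{eq:three} and \eqref{eq:diss},
\[
|v_i|\sqrt V\le C\big(|v_i|\nu_i+|v_i|^2+|e|^2\big)\le-C\dot V .
\]
Thus $|v_i|\le-C\frac{d}{dt}\sqrt V$ as long as $V>0$. If $V$ reaches zero, it stays there. Then $\mu_i=0$, and so $v_i=0$. Integration gives \eqref{eq:budget}.
\end{proof}

\begin{lemma}\label{lem:live}
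With $\kappa$ as in Lemma \ref{lem:budget} and no attack, $d(t)\le Ce^{-\lambda t}d(0)$ for every initial state.
\end{lemma}

\begin{proof}
Let $D=\max_{i,j\in\R}|s_i-s_j|$, $E^2=\sum_{Q\in\Br}|e^Q|^2$ and $V=\sum_{Q\in\Br}V_Q$. Since $\R\in\Br$, the function $V$ lies between two positive multiples of $D^2+E^2$. We claim that there is $\theta>0$ such that
\begin{equation}\label{eq:open}
E\le\theta D\quad\Longrightarrow\quad G_\R\ge\gamma D^2/8 .
\end{equation}

Let $D>0$, and choose $i,l\in\R$ with $|s_i-s_l|=D$. The open balls of radius $D/2$ around $s_i$ and $s_l$ are disjoint. Members of $\Br$ intersect pairwise, so it is impossible that each ball contains all the points $s_k$ of some member. After exchanging $i$ and $l$ if necessary, every $Q\in\Br$ therefore contains a node $k$ with $|s_k-s_i|\ge D/2$.

Put $p=s_l-s_i$. For any $k\in\R$, expanding $|s_k-s_l|^2\le D^2$ gives $\ip{p}{s_k-s_i}\ge|s_k-s_i|^2/2$. Suppose first that $E=0$. Then $r_{il}^{\R}=p$, and for each $Q$ containing $i$,
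\[
\ip{p}{\mu_i^Q}\ge\tfrac12(\nu_i^Q)^2,\qquad (\nu_i^Q)^2\ge\frac{D^2}{4N}.
\]
So each quotient in the definition of $g_{il}$ is at least $1/(8N+2)\ge2\gamma$.

These quotients are invariant under a common scaling of their arguments. For $D=1$, they are uniformly continuous on the compact set where $|r_{il}^{\R}|\ge1/2$ and all estimates have norm at most $2$. Hence there is a constant $\theta\in(0,1/2]$ such that errors with $E\le\theta D$ change them by at most $\gamma/2$. Then $g_{il}\ge\gamma/2$ and $|r_{il}^{\R}|\ge D/2$, which proves \eqref{eq:open}.

Summing \eqref{eq:diss} gives $\dot V\le-\kappa\gamma G_\R-E^2$. Whether $E\le\theta D$ or $E>\theta D$, it follows that $\dot V\le-\lambda V$. Thus $D$, the estimates and the signals $v_i$ of the root nodes decay exponentially.

A non-root node $i$ with predecessor $j$ has $v_i=s_j-s_i$, so $\dot v_i=(A-I)v_i+v_j$. By induction on the distance from $\R$, these signals decay exponentially too. So do all $\zeta_i$, by \eqref{eq:comp}. All the bounds are linear in $d(0)$, and $x_i=s_i+\zeta_i$.
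\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:defence}]
The only nonlinear terms are the products $g_{ik}p$ with $p=r_{ik}^{\R}$. Each quotient in \eqref{eq:gate} is homogeneous of degree zero in its arguments and smooth where they are not all zero. Its gradient is therefore at most $C/|p|$. Taking positive parts and minima preserves this local Lipschitz bound. So $g_{ik}p$ has a uniformly bounded local Lipschitz constant on $\{p\ne0\}$. It is continuous and zero on the subspace $\{p=0\}$, and a segment not contained in that subspace meets it at most once. Hence the protocol is globally Lipschitz.

For Part 1, let $i\in Q$. We have $\frac{d}{dt}(e^{-At}s_i)=e^{-At}v_i$ and $\sqrt{V_Q(0)}\le Cd_Q(0)$. By \eqref{eq:budget}, $e^{-At}s_i(t)$ converges and stays within $Cd_Q(0)$ of $s_i(0)$. By \eqref{eq:comp} and \eqref{eq:budget}, $|\zeta_i|\le Cd_Q(0)$ and $\zeta_i\to0$. This proves Part 1, and shows that $e^{-At}x_i(t)$ has a limit $c$.

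For Part 2, the equation of the reduced state is globally Lipschitz in that state and in $\alpha$. By Lemma \ref{lem:live} there is $h>0$ such that the attack-free flow halves $d$ in time $h$. Comparing with that flow by Gronwall's inequality gives
\[
d(t+h)\le\tfrac12d(t)+C\int_t^{t+h}|\alpha| ,\qquad
d(t+h')\le Cd(t)+C\int_t^{t+h'}|\alpha|\quad(0\le h'\le h).
\]
Iteration yields the stated estimate. Together with Part 1, it bounds all agents.

If $\alpha\to0$, then $d\to0$ by Part 2, and Part 3 follows with the limit $c$ found above. Finally, Parts 1 and 2 with $S=\emptyset$ show that the protocol is synchronizing.
\end{proof}

\subsection{Broadcast Attacks and Directed Root Subgraphs}

The attack of Theorem \ref{thm:attack} may tell different neighbors different things. Moreover, on a directed root subgraph $\bar b$ can be much larger than $b$. This subsection addresses both points, for a recovery property in place of boundedness.

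Call a protocol \emph{global} if it is globally Lipschitz and every attack-free solution satisfies $z_i\to0$ and $x_i-e^{At}c\to0$ for all $i$ and some $c$. A \emph{broadcast episode with intact set} $U$ is defined as follows. The agents in $U$ obey \eqref{eq:agent}--\eqref{eq:meas} at all times. The other agents follow arbitrary bounded measurable trajectories $(x_j,z_j)$ until some time $T\ge0$, and then resume the protocol from arbitrary states. All neighbors of an agent thus see the same trajectory. Under a global protocol, each episode has a limit $c$, which we call its \emph{outcome}.

\begin{definition}
A set $U$ is \emph{firm} if there is a nondecreasing function $\omega$ with $\omega(0)=\omega(0^+)=0$ such that, for every episode with intact set $U$ and every $c_0\in\mathbb R^n$,
\begin{equation}\label{eq:firm}
|c-c_0|\le\omega\Big(\max_{i\in U}\big(|x_i(0)-c_0|+|z_i(0)|\big)\Big).
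\end{equation}
An empty maximum is zero. The protocol \emph{recovers from $F$ agents} if $\V\setminus S$ is firm whenever $|S|\le F$.
\end{definition}

In words, if the intact agents start close to a synchronous trajectory, a temporary attack has little lasting effect.

\begin{theorem}\label{thm:broadcast}
The protocol of Theorem \ref{thm:defence} is global and recovers from $b-1$ agents. Any global protocol that recovers from $F$ agents has
\[
F<\min\big\{\bar b,\ b\,(1+\lfloor\log_2|\R|\rfloor)\big\}.
\]
\end{theorem}

\begin{proof}
Theorem \ref{thm:defence} shows that its protocol is global. Lemma \ref{lem:budget} allows arbitrary signals to enter $Q$, so Part 1 of that theorem also holds in broadcast episodes. This gives \eqref{eq:firm} with a linear $\omega$.

For the converse, the outcome depends only on the root nodes, so we work in the root network. There, $\R\setminus S$ is firm for $|S|\le F$, as is seen by starting the non-root nodes at $(c_0,0)$. The empty set is not firm.

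\emph{Step 1: a one-sided version of Lemma \ref{lem:cancel}.} Let $Y,Z$ be disjoint, with no edge from $Z$ to $Y$. Suppose that $Y\cup Z$ is firm and that $Z$ is disjoint from a firm set $U'$. We show that $Y$ is firm.

Fix $c_0$ and an episode with intact set $Y$ and outcome $c$. For a large $T'$, define a second episode with intact set $Y\cup Z$. The agents of $Y$ have the same initial states as before, and those of $Z$ start at $(c_0,0)$. All other agents repeat their trajectories from the first episode until $T'$, and then resume the protocol from the states they have reached.

No edge leads from $Z$ to $Y$, so the agents of $Y$ also repeat their trajectories until $T'$. Hence at time $T'$ every agent outside $Z$, and in particular every agent of $U'$, is within $o(1)$ of $(e^{AT'}c,0)$ as $T'\to\infty$. Apply firmness of $U'$ with $T'$ as the initial time. The outcome $c'$ of the second episode then satisfies $|c'-c|=o(1)$. Firmness of $Y\cup Z$ gives \eqref{eq:firm} for $c'$, and the agents of $Z$ contribute zero to the maximum. Letting $T'\to\infty$ shows that $Y$ is firm.

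Lemmas \ref{lem:dual} and \ref{lem:tree}, applied to the firm sets, now give $F<\bar b$.

\emph{Step 2: repeated halving.} This is the separator recursion familiar from bounds on cycle rank \cite{Gruber}. Call $U\subseteq\R\setminus S$ \emph{$S$-closed} if every edge ending in $U$ starts in $U\cup S$. We prove the following by induction on $m$.
\begin{quote}
Let $U$ be firm and $S$-closed, with $|S|+bm\le F$. Let $X\subseteq U$ have no edge to $U\setminus X$, and let all strong components of $X$ have fewer than $2^m$ nodes. Then $U\setminus X$ is firm.
\end{quote}
For $m=0$ the set $X$ is empty. Let $m\ge1$. We can treat the strong components of $X$ one at a time, always taking one with no edge to the remaining ones, because removing it preserves $S$-closedness. So assume that $X$ is strongly connected.

The strongly connected subsets of $X$ with more than $|X|/2$ nodes form a strict bramble. Some $\Sigma\subseteq X$ with $|\Sigma|\le b$ meets them all. The strong components of $X\setminus\Sigma$ then have fewer than $2^{m-1}$ nodes.

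The set $\R\setminus(S\cup\Sigma)$ is firm. It is the disjoint union of $U\setminus\Sigma$ and $Z=\R\setminus(S\cup U)$. The set $Z$ is disjoint from the firm set $U$ and has no edge into it. By Step 1, $U\setminus\Sigma$ is firm. It is also $(S\cup\Sigma)$-closed. The induction hypothesis, applied to $U\setminus\Sigma$, $X\setminus\Sigma$ and $S\cup\Sigma$, shows that $U\setminus X$ is firm.

Finally take $U=X=\R$, $S=\emptyset$ and $m=1+\lfloor\log_2|\R|\rfloor$. If $bm\le F$, the empty set would be firm. Hence $F<bm$.
\end{proof}

\section{Discussion}

This section states the exact threshold, evaluates it on common topologies, and describes its scope.

\subsection{The exact threshold}

\begin{corollary}\label{cor:exact}
Let Assumptions 1 and 2 hold, and let the links between root nodes be bidirectional. For attacks of the form \eqref{eq:attack} and an integer $F\ge0$, the following are equivalent.
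\begin{enumerate}
\item $F<b$.
\item Some synchronizing protocol keeps every solution bounded under every bounded attack on at most $F$ agents.
\item For some synchronizing protocol and some $\varepsilon>0$, the solution from the origin is bounded under every attack on at most $F$ agents with $\sup|\alpha|\le\varepsilon$ and $\alpha(t)\to0$.
\end{enumerate}
They are also equivalent to the existence of a global protocol that recovers from $F$ agents.
\end{corollary}

\begin{proof}
Here $b=\bar b$. Theorem \ref{thm:defence} gives $1\Rightarrow2$, the implication $2\Rightarrow3$ is immediate, and Theorem \ref{thm:attack} gives $3\Rightarrow1$. The last statement is Theorem \ref{thm:broadcast}.
\end{proof}

The threshold does not depend on $(A,B)$, on the amplitude allowed to the attacker, or on the non-root part of the graph.

\begin{corollary}\label{cor:values}
Let the root subgraph be bidirectional, with $r$ nodes. Then $b=1$ for a tree, $b=2$ for a ring, $b=k$ for a $k\times k$ grid, and $b=\lceil r/2\rceil$ for a complete graph. Planar graphs have $b=O(\sqrt r)$. There are arbitrarily large graphs of degree three with $b=\Omega(r)$.
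\end{corollary}

\begin{proof}
The upper bounds follow from Lemma \ref{lem:dual}. As the sets $X_\ell$, take the single nodes of the tree, the pairs $\{\ell,r+1-\ell\}$ of the ring, the columns of the grid, and two halves of the complete graph. Planar graphs have treewidth $O(\sqrt r)$ by the separator theorem \cite{LT}.

For the lower bounds, take the complements of single nodes in the ring, the unions of one row and one column in the grid, and the strict majorities in the complete graph.

Finally, there are $h\in(0,1]$ and arbitrarily large cubic graphs in which every set $X$ with $|X|\le r/2$ has at least $h|X|$ neighbors outside $X$ \cite{HLW}. As in the proof of Theorem \ref{thm:broadcast}, some $\Sigma$ with $|\Sigma|\le b$ leaves only components of at most $r/2$ nodes. Either $|\Sigma|>3r/4$, or some union of these components has between $r/4$ and $r/2$ nodes. All outside neighbors of that union lie in $\Sigma$. In both cases $b\ge hr/4$.
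\end{proof}

If the root subgraph is a tree, the single-node vulnerability found in \cite{MM} thus persists for every synchronizing protocol. One bidirectional cycle through at least three root nodes is enough to remove it.

\subsection{Scope of the results}

\begin{remark}
Under the linear protocol, a short attack on a root node can shift the consensus trajectory permanently \cite{MM}. Under the protocol of Theorem \ref{thm:defence}, if $d(0)=0$ and fewer than $b$ agents are attacked, the network returns to the very trajectory it would have followed without the attack.
\end{remark}

\begin{remark}
There is no conflict with the connectivity and robustness bounds of \cite{Dolev,LZKS,VTL}. Theorem \ref{thm:defence} does not claim agreement while an attack persists. An intact agent that lies in no intact member of $\Br$ can be displaced by an amount proportional to the attack amplitude. The theorem excludes the accumulation of these displacements over time.
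\end{remark}

\begin{remark}
The protocol is designed with knowledge of the graph, and its constants depend on the network. To resist $F<b$ agents it suffices to keep $\R$ and one member avoiding each set of $F$ root nodes, so at most $\binom{|\R|}{F}+1$ members are needed. Deciding whether $\bar b\le k$ is NP-complete \cite{LPTZ}.

The attack of Theorem \ref{thm:attack} depends on the protocol, and no rate of divergence is claimed. That theorem does not cover absolute state measurements, digitally authenticated messages, controllers that do not return to rest, or attackers confined to actuators.
\end{remark}

\section{An Illustrative Example}

The figures in this section follow from the results above; no numerical simulation is reported. Place the oscillators used in \cite{MM},
\[
A=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},
\]
on a bidirectional $10\times10$ grid with unit weights. This graph has connectivity two.

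Under the linear protocol, the mean state obeys $\dot{\bar x}=A\bar x+\frac1{100}B\sum_if_i$. Inject $f_i=\varepsilon\cos t$ at any one agent. As in \eqref{eq:res}, the component of $\bar x$ along $(\cos t,\sin t)^T$ equals $\varepsilon t/200+O(1)$.

Now let $\Br$ consist of $\R$ and the $100$ unions of a row and a column. Any nine agents miss some row and some column. By Theorem \ref{thm:defence}, no bounded attack on nine agents destabilizes the network. An agent whose row or column is free of compromised nodes lies in an intact member, and so stays bounded even under unbounded attacks. With three compromised agents, this covers at least $91$ of the $100$ agents.

Nine cannot be improved. The ten columns form a lenient tree decomposition. By Lemma \ref{lem:tree} and the proof of Theorem \ref{thm:attack}, for every synchronizing protocol one of these columns can drive all agents to infinity with an arbitrarily small vanishing attack.

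\section{Conclusion}

We have determined how many agents must be compromised, through their actuators and links, to destabilize the best synchronizing relative-measurement protocol for agents satisfying Assumption 2. When the root nodes are linked bidirectionally, this number is the strict bramble number of the root subgraph. At the threshold, an arbitrarily weak attack built from an internal model succeeds against every protocol in the class. Below it, one explicit protocol withstands all bounded attacks. For directed root subgraphs, the destabilization threshold lies between $b$ and $\bar b$, and the recovery threshold of global protocols is within a logarithmic factor of $b$. Their exact values in the directed case remain open.

\begin{thebibliography}{99}\small

\bibitem{BM} G. Barkai and I.-C. Mor\u{a}rescu. How network perturbations distort agreement trajectories in LTI multi-agent systems. arXiv:2607.18913, 2026.

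\bibitem{Dolev} D. Dolev. The Byzantine generals strike again. \emph{J. Algorithms}, 3(1):14--30, 1982.

\bibitem{DPPU} C. Dwork, D. Peleg, N. Pippenger, and E. Upfal. Fault tolerance in networks of bounded degree. \emph{SIAM J. Comput.}, 17(5):975--988, 1988.

\bibitem{FLM} M. J. Fischer, N. A. Lynch, and M. Merritt. Easy impossibility proofs for distributed consensus problems. \emph{Distrib. Comput.}, 1(1):26--39, 1986.

\bibitem{GB} H. Garcia-Molina and D. Barbara. How to assign votes in a distributed system. \emph{J. ACM}, 32(4):841--860, 1985.

\bibitem{Gruber} H. Gruber. Digraph complexity measures and applications in formal language theory. \emph{Discrete Math. Theor. Comput. Sci.}, 14(2):189--204, 2012.

\bibitem{HLW} S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.}, 43(4):439--561, 2006.

\bibitem{Khalil} H. K. Khalil. \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.

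\bibitem{KP} A. Khazraei and M. Pajic. Resiliency of nonlinear control systems to stealthy sensor attacks. arXiv:2204.03217, 2022.

\bibitem{KOY} K. Kozawa, Y. Otachi, and K. Yamazaki. Lower bounds for treewidth of product graphs. \emph{Discrete Appl. Math.}, 162:251--258, 2014.

\bibitem{LPTZ} E. Lardas, E. Protopapas, D. M. Thilikos, and D. Zoros. On strict brambles. arXiv:2201.05783, 2022.

\bibitem{LK} H. J. LeBlanc and X. Koutsoukos. Resilient first-order consensus and weakly stable, higher order synchronization of continuous-time networked multiagent systems. \emph{IEEE Trans. Control Netw. Syst.}, 5(3):1219--1231, 2018.

\bibitem{LZKS} H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram. Resilient asymptotic consensus in robust networks. \emph{IEEE J. Sel. Areas Commun.}, 31(4):766--781, 2013.

\bibitem{LT} R. J. Lipton and R. E. Tarjan. A separator theorem for planar graphs. \emph{SIAM J. Appl. Math.}, 36(2):177--189, 1979.

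\bibitem{Maekawa} M. Maekawa. A $\sqrt N$ algorithm for mutual exclusion in decentralized systems. \emph{ACM Trans. Comput. Syst.}, 3(2):145--159, 1985.

\bibitem{MM} R. Moghadam and H. Modares. Attack analysis for distributed control systems: An internal model principle approach. arXiv:1710.03856, 2017.

\bibitem{MMM} A. Mustafa, R. Moghadam, and H. Modares. Resilient synchronization of distributed multi-agent systems under attacks. arXiv:1807.02856, 2018.

\bibitem{PBB} F. Pasqualetti, A. Bicchi, and F. Bullo. Consensus computation in unreliable networks: A system theoretic approach. \emph{IEEE Trans. Autom. Control}, 57(1):90--104, 2012.

\bibitem{PMS} M. Pirani, A. Mitra, and S. Sundaram. A survey of graph-theoretic approaches for analyzing the resilience of networked control systems. arXiv:2205.12498, 2022.

\bibitem{SS} L. Scardovi and R. Sepulchre. Synchronization in networks of identical linear systems. \emph{Automatica}, 45(11):2557--2562, 2009.

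\bibitem{ST} P. D. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. \emph{J. Combin. Theory Ser. B}, 58(1):22--33, 1993.

\bibitem{SH} S. Sundaram and C. N. Hadjicostis. Distributed function calculation via linear iterative strategies in the presence of malicious agents. \emph{IEEE Trans. Autom. Control}, 56(7):1495--1508, 2011.

\bibitem{Upfal} E. Upfal. Tolerating a linear number of faults in networks of bounded degree. \emph{Inform. and Comput.}, 115(2):312--320, 1994.

\bibitem{VT} N. H. Vaidya and L. Tseng. Byzantine consensus in directed graphs with message authentication. arXiv:2605.11309, 2026.

\bibitem{VTL} N. H. Vaidya, L. Tseng, and G. Liang. Iterative approximate Byzantine consensus in arbitrary directed graphs. In \emph{Proc. ACM PODC}, 2012.

\bibitem{YM} A. Yifrach and Y. Mansour. Fair leader election for rational agents in asynchronous rings and networks. arXiv:1805.04778, 2018.

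\end{thebibliography}

\end{document}
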